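# Unequal Impulsive Releases: A Geometric Mean Law for a Species Competition Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the competition model of Alves, Oliva and Schaerer, a species $S_2$ is released at equally spaced times in order to push a resident species $S_1$ below its Allee threshold. We ask which average of unequal release sizes guarantees this outcome. Let $u_c$ be the critical size for equal releases. We prove that, if the resident starts at or below its carrying capacity, every sequence of releases whose long-run geometric mean exceeds $u_c$ succeeds. No larger average gives a criterion valid for all admissible parameters and release periods. For every admissible parameter set, the arithmetic mean gives a false criterion at short periods. The proof uses a change of variables that makes the model monotone and convex in the region $S_1>K_0$, where the species compete. The same structure gives the exact number of positive periodic solutions in that region. For every periodic pattern of positive releases there are two, one or none, according as its scale is below, at or above a critical value.

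## 1. Introduction

A harmful population can be controlled by repeatedly releasing a competitor, as in the replacement of wild *Aedes aegypti* by mosquitoes carrying *Wolbachia*. Release dates can be fixed in advance, but the number of individuals available varies from batch to batch. It is therefore useful to know how far large batches compensate for small ones.

Thresholds for equal periodic releases are known for many models, including those for natural enemies [3] and sterile insects [4]. The best date for a single release in a seasonal scalar model is studied in [5]. Alves, Oliva and Schaerer [1] added impulsive releases to the competition model of [2]. Their formulation allows a different size $u_k$ at each date. Their sufficient condition, however, bounds every $u_k$ from below, and it is derived from a periodic solution that requires equal sizes.

A related line of research counts periodic solutions. Results of the form "exactly two" are known for suppression models that reduce to one equation [6, 7]. Recently, Niu, Wang, Xie and Zheng [8] classified a planar seasonal competition model without additive releases, by proving that its unique positive periodic solution, when present, is a saddle. We know of no exact count for the model of [1], in which the released species has its own nonlinear dynamics and is affected by the resident.

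In this work we ask: **which average of unequal releases can safely be compared with the threshold $u_c$ for equal releases?** Success means bringing $S_1$ from its carrying capacity to below its Allee threshold, which is the terminal target in [1]. Under the parameter assumptions of [1], and for equally spaced dates, we prove the following.

1. The geometric mean suffices. Success occurs as soon as a product of consecutive ratios $u_k/u_c$ exceeds a constant that depends only on the parameters and the period (Theorem 3).
2. A nonconstant periodic pattern of positive releases acts like equal releases of a size strictly between its geometric mean and its maximum. Neither bound can be improved uniformly over parameters and periods (Theorem 4).
3. As such a pattern, constant or not, is scaled up, the model has exactly two, then one, then no positive periodic solutions with $S_1>K_0$ (Theorem 2).

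The new ingredient is a system of coordinates in which both the flow and the impulses are monotone and convex. The tools we then apply are established ones. Convex dependence on data in convex monotone systems appears in [13]. Eventual monotonicity in planar periodic competition is due to de Mottoni and Schiaffino [9]. Convexity and concavity are used to count periodic solutions in [10, 11], and the use of logarithms of the data recalls Kingman's theorem [12]. A weighted combination that cancels the common crowding term is also used, for the linearized equations, in [8].

Section 2 presents the model. Section 3 establishes convexity, the exact count and the geometric mean criterion. Section 4 shows that the criterion is optimal, with the two longer proofs placed in the appendices. Section 5 gives numerical values, and Section 6 concludes.

## 2. Model Formulation

Put $r_i=\psi_i-\delta_i$, $a=r_1/K_1$, $b=r_2/K_2$ and $\beta=b/a$. The model of [1] is

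$$
\begin{aligned}
S_1'&=S_1\Big[\big(\psi_1-a(S_1+S_2)\big)\Big(\frac{S_1}{K_0}-1\Big)-\delta_1\Big],\qquad S_2'=bS_2(K_2-S_1-S_2),&&t\ne k\tau,\\
S_1(k\tau^+)&=S_1(k\tau),\qquad S_2(k\tau^+)=S_2(k\tau)+u_k,&&k\ge0,
\end{aligned}\tag{1}
$$

with nonnegative initial data. Here $\psi_i$ and $\delta_i$ are birth and death rates. The Allee threshold $K_b$ and the carrying capacity $K_*$ of the resident are the two roots of $(\psi_1-aS)(S/K_0-1)=\delta_1$. We always assume that the parameters are *admissible*, meaning that, as in [1],

$$0<\delta_1<\delta_2<\psi_2<\psi_1,\qquad 0<K_0<K_b<K_2<K_1<K_*.$$

For $S_1\ge K_0$ we have

$$S_1'\le-\frac a{K_0}S_1(S_1-K_b)(S_1-K_*).\tag{2}$$

Hence $S_1\le\max\{S_1(0),K_*\}$. The region $S_1<K_b$ is forward invariant, and every solution in it enters $S_1<K_0$ in finite time. Comparison with the logistic equation shows that solutions are global and that

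$$S_2(k\tau)\le Y:=\frac{K_2}{1-e^{-r_2\tau}},\qquad k\ge1.\tag{3}$$

**Definition 1.** A *schedule* is a sequence $(u_k)_{k\ge0}$ of nonnegative numbers. It *succeeds* if the solution starting at $(K_*,0)$ has $S_1(T)<K_b$ for some $T$. Otherwise it *fails*. A *pattern* is a vector $p=(p_0,\dots,p_{n-1})$ with positive entries, identified with its periodic extension.

**Remark 1.** If releases stop at any time after success, the solution tends to $(0,K_2)$. Indeed, it enters $S_1<K_0$ and stays there. In that region, without releases,

$$\frac{d}{dt}\Big[\ln\frac{S_1}{K_0-S_1}+\frac{\ln S_2}\beta\Big]=aK_2-\psi_1-\frac{\delta_1K_0}{K_0-S_1}<aK_2-\psi_1<0 .$$

Since $K_2>K_0$, the population $S_2$ stays away from zero. Thus $S_1\to0$, and then $S_2\to K_2$.

Below $K_0$ the Allee factor changes sign, and $S_2$ favors $S_1$. We make no claim about releases continued forever in that region, and we do not use the global stability theorem of [1].

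## 3. Model Dynamics Analysis

We first introduce the new coordinates and derive the comparison and convexity properties. We then apply them to periodic patterns and to arbitrary schedules.

### 3.1 Fundamental Concepts

Inequalities between vectors are componentwise, and $\ll$ means strict inequality in both components. For $S_1>K_0$ and $S_2>0$, define

$$w=\ln\frac{S_1}{S_1-K_0},\qquad h=w+\frac{\ln S_2}{\beta},\qquad z=(w,h)\in\Omega:=(0,\infty)\times\mathbb R .$$

Then $S_1=X(w):=K_0/(1-e^{-w})$ and $S_2=e^{\beta(h-w)}$. The function $X(w)=K_0\sum_{j\ge0}e^{-jw}$ is decreasing and convex. Let $w_*<w_b$ correspond to $K_*$ and $K_b$.

Using $dw/dS_1=-K_0/(S_1(S_1-K_0))$ and $K_0/(S_1-K_0)=e^w-1$, we obtain

$$w'=a(S_1+S_2)-\psi_1+\delta_1(e^w-1).\tag{4}$$

Adding $(\ln S_2)'/\beta=a(K_2-S_1-S_2)$ cancels the crowding term. System (1) therefore becomes $z'=F(z)$, $z(k\tau^+)=J(z(k\tau),u_k)$, where

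$$
\begin{aligned}
F_1&=ae^{\beta(h-w)}+aX(w)+\delta_1(e^w-1)-\psi_1,\\
F_2&=aK_2+\delta_1(e^w-1)-\psi_1,\\
J(z,u)&=\Big(w,\ \tfrac1\beta\ln\big(e^{\beta h}+ue^{\beta w}\big)\Big).
\end{aligned}\tag{5}
$$

These formulas have two useful features.

- **Monotonicity.** We have $\partial_hF_1>0$ and $\partial_wF_2>0$, and $J$ is nondecreasing in $w$, $h$ and $u$.
- **Convexity.** $F_1$ is strictly convex and $F_2$ is convex. Both components of $J(z,e^\lambda)$ are convex in $(z,\lambda)$, because the logarithm of a sum of exponentials of affine functions is convex.

Let $\Delta=(\Delta_w,\Delta_h)$ be either the difference of two solutions in $\Omega$ with the same schedule, or a solution of the variational equation. In both cases it satisfies a linear system

$$\Delta'=M(t)\Delta,\qquad \Delta(k\tau^+)=\begin{pmatrix}1&0\\1-q_k&q_k\end{pmatrix}\Delta(k\tau),\tag{6}$$

with $M_{12},M_{21}>0$, $M_{22}=0$ and $0<q_k\le1$. We use the standard fact that a planar linear system with positive off-diagonal coefficients has propagators with positive entries over intervals of positive length [14].

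**Definition 2.** A *supersolution* for a schedule is a left-continuous, piecewise $C^1$ function $\tilde z$ with values in $\Omega$ such that $\tilde z'\ge F(\tilde z)$ between releases and $\tilde z(k\tau^+)\ge J(\tilde z(k\tau),u_k)$.

**Lemma 1.** *A solution that starts below a supersolution stays below it, and keeps $S_1>K_0$, as long as the supersolution is defined. Consequently:*

*(a) lowering the release sizes preserves failure;*

*(b) a schedule fails if it has a supersolution on $[0,\infty)$ with $\tilde w(0)\ge w_*$.*

*Proof.* Apply Kamke's comparison theorem for cooperative systems [14] between releases, and the monotonicity of $J$ at releases. The bound $w\le\tilde w$ prevents $S_1$ from reaching $K_0$. Initial data with $S_2=0$, that is $h=-\infty$, are covered by continuous dependence in (1).

A solution for a larger schedule is a supersolution for a smaller one, which gives (a). In (b), the solution from $(K_*,0)$ never reaches $S_1=K_0$. By (2), it never falls below $K_b$. $\square$

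By (b), a successful schedule brings $S_1$ below $K_b$ from every initial state with $S_1(0)\le K_*$.

### 3.2 Behavior of system solutions

Let $\Phi(z,\lambda)$ be the state at time $\tau$ obtained from $z\in\Omega$ after a release $e^\lambda$ at time $0$. It is smooth on the open set $\mathcal D$ of data for which $S_1>K_0$ on $[0,\tau]$.

**Theorem 1.** *The set $\mathcal D$ is convex, and both components of $\Phi$ are strictly convex in $(z,\lambda)$. All entries of $D_z\Phi$ and $\partial_\lambda\Phi$ are positive, and $\det D_z\Phi>0$.*

*Proof.* The assertions about derivatives follow from (6) and $\partial_uJ_2>0$.

Take two distinct data in $\mathcal D$, with solutions $z^0,z^1$, and let $0<\theta<1$. Let $z^\theta$ be the solution whose data are the corresponding convex combination. By convexity of $F$ and $J$, the function $\bar z=(1-\theta)z^0+\theta z^1$ is a supersolution for these data. By Lemma 1, the combined data belong to $\mathcal D$, and $\zeta=\bar z-z^\theta\ge0$. On $(0,\tau]$,

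$$\zeta'=M(t)\zeta+f(t),\qquad f=(1-\theta)F(z^0)+\theta F(z^1)-F(\bar z)\ge0,$$

where $M$ has positive off-diagonal entries.

If $z^0(0^+)\ne z^1(0^+)$, the two solutions differ throughout $(0,\tau]$, so $f_1>0$. Otherwise, the two data have the same $w$ and the same value of $e^{\beta h}+e^{\lambda+\beta w}$, but different $(h,\lambda)$. This sum is strictly smaller at the combined data, so $\zeta_2(0^+)>0$. In both cases, variation of constants gives $\zeta(\tau)\gg0$. $\square$

**Corollary 1.** *If two positive schedules $(u_k)$ and $(v_k)$ fail, then $(u_k^{1-\theta}v_k^{\theta})$ fails for every $\theta\in[0,1]$.*

*Proof.* The state after the first release is $(w_*,w_*+\beta^{-1}\ln u_0)$, which is affine in $\ln u_0$. From then on, the convex combination of the two solutions is a supersolution for the new schedule, with $w\le w_b$. $\square$

The next lemma adapts the argument of [9].

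**Lemma 2.** *Let $\Delta$ be a nonzero solution of (6) on $[0,\infty)$. Then one of the following holds:*

*(a) eventually $\Delta\gg0$, or eventually $\Delta\ll0$;*

*(b) $\Delta_w$ and $\Delta_h$ have constant opposite signs, and $|\Delta_h|$ is strictly decreasing.*

*Proof.* If $\Delta_w\Delta_h\ge0$ at some time, or just after some release, positivity of the propagators gives (a). Otherwise the continuous function $\Delta_w$ never vanishes, and we may assume $\Delta_w>0>\Delta_h$ throughout. Then $\Delta_h'=M_{21}\Delta_w>0$, and each jump of $\Delta_h$ equals $(1-q_k)(\Delta_w-\Delta_h)\ge0$. $\square$

**Lemma 3.** *Suppose $S_1(0)\le K_*$, and let $I_k=\exp\big(b\int_{k\tau}^{(k+1)\tau}S_2\,dt\big)$. Then*

$$S_2(k\tau^+)\,\frac{1-e^{-bK_*\tau}}{K_*}\le I_k-1\le S_2(k\tau^+)\,\frac{e^{r_2\tau}-1}{K_2}.\tag{7}$$

*If also $S_1((k+1)\tau)\ge K_b$, then $u_k\le\bar u:=K_*e^{\beta(w_b+\psi_1\tau)}/(1-e^{-bK_*\tau})$.*

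*Proof.* The function $I(t)=\exp(b\int_{k\tau}^tS_2)$ satisfies $I'=bS_2I$ and $(S_2I)'=b(K_2-S_1)S_2I$. Since $-K_*\le K_2-S_1\le K_2$, integration gives (7).

Under the additional assumption, $0<w\le w_b$ on the interval. By (4), $w'\ge aS_2-\psi_1$, so $\ln I_k\le\beta(w_b+\psi_1\tau)$. Now use the left inequality in (7). $\square$

### 3.3 Number and stability of periodic solutions

By a *coexistence cycle* we mean a periodic solution of (1), of any period, with $S_1>K_0$ and $S_2>0$. By (2), a cycle satisfies $K_b\le S_1\le K_*$.

**Theorem 2.** *Let $\tau>0$ and let $p$ be a pattern of length $n$. There is $\sigma_c(p)\in(0,\infty)$ such that, for $\sigma>0$, the schedule $\sigma p$ fails exactly when $\sigma\le\sigma_c(p)$. Moreover:*

1. *For $\sigma<\sigma_c(p)$ there are exactly two coexistence cycles. The one with larger $S_1$ is hyperbolic and asymptotically stable. The other is a hyperbolic saddle.*
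2. *For $\sigma=\sigma_c(p)$ there is exactly one. Its Floquet multipliers are $1$ and a number in $(0,1)$.*
3. *For $\sigma>\sigma_c(p)$ there is none.*

*All cycles are $n\tau$-periodic. Every solution either eventually has $S_1<K_b$ or converges to a cycle.*

*Proof.* Write $\sigma=e^\lambda$, and let $P(z,\lambda)$ be the composition of the maps $\Phi(\cdot,\lambda+\ln p_k)$, $0\le k<n$. By Lemma 1 and the monotonicity of $\Phi$, the map $P$ inherits all the properties in Theorem 1. In particular, for distinct points of its domain,

$$P(\hat z,\hat\lambda)\gg P(z,\lambda)+D_zP(z,\lambda)(\hat z-z)+\partial_\lambda P(z,\lambda)(\hat\lambda-\lambda).\tag{8}$$

*Step 1: convergence.* Suppose that $S_1\ge K_b$ for all time, and put $B=\max\{S_1(0),K_*\}$. We have (3), $S_2(k\tau^+)\ge\sigma\min p$, and $S_2'\ge-bS_2(B+S_2)$. Hence the points $z(k\tau)$, $k\ge1$, lie in a compact subset of $\Omega$.

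Apply Lemma 2 to $z(\cdot+2n\tau)-z(\cdot+n\tau)$, unless this difference is zero. In every case, both coordinates of $z(jn\tau)$ are eventually monotone in $j$. They therefore converge to a fixed point of $P$.

It follows that every cycle is $n\tau$-periodic and that failure implies the existence of a cycle. Conversely, a cycle implies failure by Lemma 1(b). The same bounds show that the fixed points lie in a compact subset of the domain of $P$, locally uniformly in $\lambda$.

*Step 2: the threshold.* The failing values of $\sigma$ form an initial interval by Lemma 1(a). This interval is bounded by Lemma 3. It is closed in $(0,\infty)$ because success is an open condition.

It is also nonempty. The eigenvalues of the unforced system at $(K_*,0)$ are $-aK_*(K_*-K_b)/K_0$ and $b(K_2-K_*)$, both negative. In a suitable norm the flow contracts a small ball around this point, and sufficiently small releases never move the solution out of that ball.

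This defines $\sigma_c(p)=e^{\lambda_c}$ and proves assertion 3.

*Step 3: at most two cycles.* At a fixed point, $D_zP$ has positive entries and positive determinant. Its eigenvalues thus satisfy $0<\mu_2<\mu_1$, and $\mu_1$ has a left eigenvector $\ell\gg0$.

An eigenvector for $\mu_2$ is orthogonal to $\ell$, so its components have opposite signs. The corresponding solution of (6) is multiplied by $\mu_2>0$ in each period. It must therefore satisfy Lemma 2(b), which gives $\mu_2<1$.

The difference of two distinct cycles is periodic, so it cannot satisfy Lemma 2(b). Any two fixed points for the same $\lambda$ are therefore ordered, say $z^-\ll z^+$. With $d=z^+-z^-$, inequality (8) gives

$$D_zP(z^-,\lambda)\,d\ll d\ll D_zP(z^+,\lambda)\,d .$$

Multiplying by the respective left eigenvectors yields

$$\mu_1(z^-)<1<\mu_1(z^+).\tag{9}$$

If there were three fixed points, the middle one would have both $\mu_1<1$ and $\mu_1>1$. So there are at most two.

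*Step 4: the exact count.* A fixed point at $\lambda_c$ with $\mu_1\ne1$ would persist for some $\lambda>\lambda_c$, by the implicit function theorem. Hence $\mu_1=1$, and by (9) this fixed point $z_c$ is unique. This proves assertion 2.

Now let $(z,\lambda)$ be any fixed point with $\mu_1=1$, and let $(\hat z,\hat\lambda)$ be any other fixed point. Multiplying (8) by $\ell$ gives

$$0>(\ell\cdot\partial_\lambda P)(\hat\lambda-\lambda).$$

Thus $\hat\lambda<\lambda$, which forces $\lambda=\lambda_c$. All fixed points with $\lambda<\lambda_c$ are therefore nondegenerate. By compactness and the implicit function theorem, their number is constant on $(-\infty,\lambda_c)$.

At $(z_c,\lambda_c)$, the range of $D_zP-\mathrm{Id}$ is $\ell^\perp$, while $\ell\cdot\partial_\lambda P>0$. The equation $P(z,\lambda)=z$ thus defines a smooth curve through this point, along which $\lambda$ has a strict maximum there. Each $\lambda$ slightly below $\lambda_c$ is taken at least twice, so the constant number is two. Stability follows from (9) and $\mu_2<1$. $\square$

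### 3.4 A method to select unequal $u_k$ (a sufficient condition)

Let $u_c=u_c(\tau)$ be the value of $\sigma_c$ for the pattern $(1)$. Equal releases of size $u$ succeed exactly when $u>u_c$.

**Theorem 3 (Geometric mean law).** *There is $\Gamma\ge1$, depending only on the parameters and $\tau$, with the following property. For every schedule, every initial state with $S_1(0)\le K_*$, and all $0\le i\le j$,*

$$\prod_{k=i}^{j}\frac{u_k}{u_c}>\Gamma\quad\Longrightarrow\quad S_1((j+1)\tau)<K_b .$$

*In particular, a schedule succeeds whenever*

$$\limsup_{N\to\infty}\,(u_0u_1\cdots u_{N-1})^{1/N}>u_c.$$

*Proof.* Let $z_c$ be the fixed point of $\Phi(\cdot,\ln u_c)$. By Theorem 2, $D_z\Phi(z_c,\ln u_c)$ has a left eigenvector $\ell\gg0$ with eigenvalue $1$. Normalize it so that $\ell\cdot\partial_\lambda\Phi(z_c,\ln u_c)=1$. The strictly convex function $\ell\cdot\Phi$ lies above its tangent plane at this point. Hence, on all of $\mathcal D$,

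$$\ell\cdot\Phi(z,\ln u)\ \ge\ \ell\cdot z+\ln\frac u{u_c},\tag{10}$$

with equality only for $(z,u)=(z_c,u_c)$.

Suppose that $S_1((j+1)\tau)\ge K_b$ and that the product exceeds $1$. Then all its factors are positive, and $w_*\le w\le w_b$ up to time $(j+1)\tau$. Discarding initial factors smaller than $1$ increases the product, so we may assume $u_i\ge u_c$. Lemma 3 gives $u_i\le\bar u$.

Let $y_0>0$ be the value at time $\tau$ of the solution of $y'=-by(K_*+y)$, $y(0)=u_c$. Then $S_2((i+1)\tau)\ge y_0$, while $S_2((j+1)\tau)\le Y$ by (3). Summing (10) over $i<k\le j$, we obtain

$$\sum_{k=i}^j\ln\frac{u_k}{u_c}\le\ln\frac{\bar u}{u_c}+(\ell_1+\ell_2)(w_b-w_*)+\frac{\ell_2}{\beta}\ln\frac Y{y_0}.$$

It suffices to take $\Gamma\ge1$ with $\ln\Gamma$ at least the right-hand side. $\square$

Thus $N$ releases with geometric mean $G>u_c$ succeed by time $N\tau$, in any order, once $N>\ln\Gamma/\ln(G/u_c)$. The following bound makes the long-run criterion explicit.

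**Proposition 1.** *For every $\tau>0$,*

$$u_c(\tau)\le U(\tau):=K_2\,\frac{\big(e^{\beta\psi_1\tau}-1\big)\big(1-e^{(r_2-\beta\psi_1)\tau}\big)}{e^{r_2\tau}-1}.$$

*Proof.* On the critical cycle, put $Q=S_2(0^+)/S_2(0)>1$. Integrating (4) gives $a\int_0^\tau(S_1+S_2)\le\psi_1\tau$. Therefore

$$\ln Q=b\int_0^\tau(S_1+S_2-K_2)\,dt\le(\beta\psi_1-r_2)\tau .$$

Logistic comparison gives $1/Q\le K_2e^{r_2\tau}/\big(S_2(0^+)(e^{r_2\tau}-1)+K_2\big)$. Equivalently, $S_2(0^+)\le K_2(Qe^{r_2\tau}-1)/(e^{r_2\tau}-1)$. The claim follows from $u_c=S_2(0^+)(1-1/Q)$. $\square$

## 4. Optimality of the Geometric Mean

We now ask whether a larger average could replace the geometric mean. Define the *equivalent size* of a pattern by

$$E(p)=u_c/\sigma_c(p).$$

This function is homogeneous of degree one, and it equals $u$ on the constant pattern $u$. By Theorem 2, $p$ succeeds exactly when $E(p)>u_c$.

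Let $G(p)$ and $A(p)$ be the geometric and arithmetic means of $p$. Let $V(p)$ be the variance, with equal weights, of the $n$ numbers

$$D_k=\sum_{j=0}^k\Big(\frac{p_j}{A(p)}-1\Big),\qquad 0\le k<n .$$

Since $D_{n-1}=0$, we have $V(p)>0$ unless $p$ is constant. Finally, put

$$m(S)=\frac{\psi_1}a-\frac{\delta_1K_0}{a(S-K_0)}-S,\qquad g(S)=m(S)+S-K_2,\qquad c_*=\max_{[K_b,K_*]}b\,m\,g .$$

The function $m$ vanishes at $K_b$ and $K_*$ and is positive between them, and $g(K_*)>0$. Hence $c_*>0$, and the maximum is attained in the interior.

**Theorem 4.** *Let $p$ be a nonconstant pattern.*

1. *For all admissible parameters and all $\tau>0$, we have $G(p)<E(p)<\max p$.*
2. *For each admissible parameter set, $\sup_{\tau>0}E(p)=\max p$.*
3. *Fix admissible rates $\psi_i,\delta_i$ and any $K_1>0$. The infimum of $E(p)$ over admissible $K_0,K_2$ and $\tau>0$ is $G(p)$.*
4. *For each admissible parameter set,*
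$$E(p)=A(p)\big[1-bc_*V(p)\,\tau^2+O(\tau^3)\big]\qquad(\tau\to0).$$

*Proof of 1 and 2.* Sum (10) over one period of the cycle for $\sigma_c(p)p$. At least one release differs from $u_c$, so

$$0>\sum_{k=0}^{n-1}\ln\frac{\sigma_c(p)p_k}{u_c}.$$

This is the inequality $E(p)>G(p)$.

For $\sigma=u_c/\max p$, all releases are at most $u_c$, and one is smaller. The period map therefore sends the point $z_c$ in (10) to a point $\ll z_c$. The same holds for slightly larger $\sigma$. The solution from $z_c$ on $(0,n\tau]$, repeated periodically, is then a supersolution. By Lemma 1(b), $\sigma_c(p)>u_c/\max p$. This completes assertion 1.

For assertion 2, delete all but one largest release from each period of the failing schedule $\sigma_c(p)p$. What remains is a failing schedule of equal releases with period $n\tau$. Hence $\sigma_c(p)\max p\le u_c(n\tau)$, that is,

$$E(p)\ge\frac{u_c(\tau)}{u_c(n\tau)}\,\max p .$$

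Fix $\tau_0>0$. The sequence $u_c(n^j\tau_0)$ is nondecreasing, again by deleting releases. It is bounded by Lemma 3, applied on the grid of step $\tau_0$. The ratio of consecutive terms therefore tends to $1$. $\square$

Assertions 3 and 4 are proved in Appendices A and B.

**Corollary 2.** *For every pattern $p$ and every number $\gamma>G(p)$, there are admissible parameters and a period for which $\gamma>u_c$ and yet $p$ fails.*

*Proof.* Choose parameters and a period with $E(p)<\gamma$. This is possible by Theorem 4(3), and it is automatic for constant $p$. Multiplying $K_0,K_1,K_2$ by a common factor multiplies both $u_c$ and $\sigma_c(p)$ by that factor, so $E(p)$ is unchanged. Choose the factor so that $u_c=E(p)$. $\square$

Thus any average that exceeds the geometric mean on even one pattern gives a false criterion for some admissible parameters and period.

For the arithmetic mean, no special choice of parameters is needed. By Theorem 4(4), at short periods every nonconstant pattern has a failing multiple whose arithmetic mean exceeds $u_c$. By Theorem 4(2), at suitable long periods it has a successful multiple whose arithmetic mean is below $u_c$.

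## 5. Numerical Values

The values in this section come from evaluating the formulas above, without simulation. The parameters used in [1] are

$$\psi_1=0.32667,\quad \psi_2=0.21333,\quad \delta_1=0.03333,\quad \delta_2=0.06666,\quad (K_0,K_1,K_2)=(30,374,300).$$

Theorem 3 and Proposition 1 give the following sufficient values.

| Period $\tau$ (days) | $U(\tau)$, approximately | Sufficient long-run geometric mean |
|---|---|---|
| 3 | 71.8 | 72 |
| 7 | 173.9 | 175 |
| 14 | 395.5 | 396 |

For example, the simulations in [1] indicate that equal weekly batches of $100$ are insufficient. Weekly batches of $100$ and $320$ in equal long-run proportions have geometric mean about $179$, so they succeed in any order.

The exact threshold does depend on the order. The patterns $(1,3,1,3)$ and $(1,1,3,3)$ have $V=1/16$ and $V=1/8$. By Theorem 4(4), grouping the large batches doubles the leading-order loss $A(p)-E(p)$ at short periods.

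## 6. Final Remarks

In the region where the two species compete, the model of [1] is monotone and convex in suitable coordinates. Its coexistence cycles therefore disappear through a single fold. The tangent plane at that fold gives inequality (10), which controls arbitrary sequences of release sizes and singles out their geometric mean.

The optimality of this mean holds uniformly over parameters and periods. For one fixed parameter set and period, the exact criterion for a pattern is $E(p)>u_c$, and the geometric mean can be conservative. Our results also assume equally spaced dates. Finding an analogous criterion when the dates vary remains open.

## Appendix A. Proof of Theorem 4(3)

By homogeneity, assume $G(p)=1$, and fix $\alpha>0$. We find admissible parameters and a period for which $e^{-3\alpha}u_c\,p$ fails. This gives $E(p)\le e^{3\alpha}$, which suffices in view of assertion 1.

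*Step 1: choice of constants.* Put $\rho_k=e^{-2\alpha}p_k$ and $d_k=d+\sum_{j<k}\ln p_j$. Both sequences are $n$-periodic. Choose $d$ and $C>0$, depending only on $p$ and $\alpha$, such that

$$0\le d_k+\ln R+\alpha\vartheta\le C\tag{11}$$

for all $k$, all $\vartheta\in[0,1]$, and all $R$ between $1$ and $\rho_k$. Set

$$\tau=\frac{\alpha}{3C(\psi_1+\delta_1)},\qquad K_0=\varepsilon,\qquad K_2=3\varepsilon .$$

As $\varepsilon\to0$, we have $K_b/\varepsilon\to1+\delta_1/\psi_1\in(1,2)$ and $K_*\to\psi_1/a>K_1$. The parameters are therefore admissible for small $\varepsilon$. Also $b,\beta\to\infty$ and $Y,w_*\to0$.

*Step 2: $u_c\to\infty$.* Fix $u>0$, and consider equal releases $u$ starting from $(K_*,0)$. By (3) and (7), the integral of $S_2$ over any release interval is at most

$$\nu=\frac1b\ln\Big(1+(u+Y)\frac{e^{r_2\tau}-1}{K_2}\Big)=O\big(\varepsilon\ln(1/\varepsilon)\big).$$

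Define $w_1>0$ by $\delta_1(e^{2w_1}-1)=\psi_1/2$. For small $\varepsilon$ we have $w_*<w_1$ and $aX(w_1)\le\psi_1/4$. Then (4) gives $w'\le aS_2-\psi_1/4$ while $w\in[w_1,2w_1]$. An upward crossing of this interval, of duration $t$, would require

$$w_1\le a\nu\,(t/\tau+2)-\psi_1t/4 .$$

For small $\varepsilon$ this is false for every $t\ge0$. Hence $w<2w_1$ forever, $S_1$ never reaches $K_0$, and the schedule fails. Since $u$ was arbitrary, $u_c\to\infty$.

*Step 3: a supersolution between releases.* Let $(S_1,S_2)$, with coordinates $(w,h)$, be the cycle for equal releases $u_c$. For $t=(k+\vartheta)\tau$ with $0<\vartheta\le1$, define

$$I(t)=\exp\Big(b\int_{k\tau}^tS_2\Big),\qquad R=\rho_k+\frac{1-\rho_k}{I},\qquad \tilde S_2=\frac{\rho_kS_2}{R},$$

$$\tilde w=w+\frac{d_k+\ln R+\alpha\vartheta}{\beta},\qquad \tilde h=h+\frac{d_k+\ln\rho_k+\alpha\vartheta}{\beta}.$$

The function $\tilde z=(\tilde w,\tilde h)$ is $n\tau$-periodic. Direct calculation gives $\tilde S_2=e^{\beta(\tilde h-\tilde w)}$ and $(\ln R)'=b(\tilde S_2-S_2)$.

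By (11), $w\le\tilde w\le w+C/\beta$. Also $\delta_1e^{w}\le\delta_1e^{w_b}=\psi_1+\delta_1-aK_b$. Once $\beta\ge C$, it follows that

$$\delta_1(e^{\tilde w}-e^w)\le\frac{3C(\psi_1+\delta_1)}\beta=\frac{\alpha}{\beta\tau}.$$

Together with $X(\tilde w)\le X(w)$, this gives

$$
\begin{aligned}
\tilde w'&=a\tilde S_2+aX(w)+\delta_1(e^w-1)-\psi_1+\frac\alpha{\beta\tau}\ \ge F_1(\tilde z),\\
\tilde h'&=F_2(z)+\frac{\alpha}{\beta\tau}\ \ge F_2(\tilde z).
\end{aligned}
$$

*Step 4: the impulses.* By Step 2 and (7), $I((k+1)\tau)\to\infty$ as $\varepsilon\to0$. Hence $R_k:=R((k+1)\tau)\to\rho_k$. Just after each release, $R=1$. The jump of $\beta\tilde w$ at time $(k+1)\tau$ is therefore

$$\ln p_k-\ln R_k-\alpha\ \longrightarrow\ \alpha>0 .$$

Just before that release, $\tilde S_2\le2Y$ for small $\varepsilon$. Just after it,

$$\tilde S_2=\rho_{k+1}S_2(0^+)\ge e^{-2\alpha}p_{k+1}u_c .$$

Since $Y\to0$ and $u_c\to\infty$, the jump of $\tilde S_2$ is at least $e^{-3\alpha}p_{k+1}u_c$ for small $\varepsilon$. Only $n$ values of $k$ need to be considered.

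Because $\tilde h=\tilde w+\beta^{-1}\ln\tilde S_2$, these two jump estimates give the impulse inequality of Definition 2. Thus $\tilde z$ is a supersolution for $e^{-3\alpha}u_c\,p$, with $\tilde w\ge w_*$. By Lemma 1(b), this schedule fails. $\square$

## Appendix B. Proof of Theorem 4(4)

Fix the parameters and a pattern $p$, possibly constant. Consider any cycle for $\sigma p$, and let $c=\sigma A(p)/\tau$ be its mean release rate. Angle brackets denote averages over $[0,n\tau]$. All estimates below are uniform over cycles as $\tau\to0$.

*Step 1: an identity.* Put $\xi=S_2-m(S_1)$. Equation (4) reads $w'=a\xi$. Hence $\xi$ times any continuous function of $S_1$ has mean zero. Between releases, $S_2'=-b(\xi+m)(\xi+g)$. Balancing this loss against the releases gives

$$c=b\langle mg\rangle+b\langle\xi^2\rangle .\tag{12}$$

*Step 2: the size of the oscillation.* By (4), $a\langle S_2\rangle\le\psi_1$. Inequality (7) then gives

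$$S_2(k\tau^+)\le K_*\frac{e^{\beta\psi_1n\tau}-1}{1-e^{-bK_*\tau}}=O(1).$$

So the state, its derivative between releases, and $c$ are bounded, and the state varies by $O(\tau)$ over a period.

Since $\langle\xi\rangle=0$, we have $\xi=O(\tau)$. Thus $w$ and $S_1$ vary by only $O(\tau^2)$. The derivative $S_2'$, taken between releases, has mean $-c$ and varies by $O(\tau)$. For $0\le k<n$ and $0<\vartheta\le1$, it follows that

$$S_2((k+\vartheta)\tau)=S_2(0)+c\tau(D_k+1-\vartheta)+O(\tau^2).$$

Taking the variance over a period gives $\langle\xi^2\rangle=c^2\tau^2\big(V(p)+\tfrac1{12}\big)+O(\tau^3)$. Identity (12) becomes

$$c=b\langle mg\rangle+bc^2\tau^2\big(V(p)+\tfrac1{12}\big)+O(\tau^3).\tag{13}$$

Since $b\langle mg\rangle\le c_*$, we first obtain $c\le c_*+O(\tau^2)$. Substituting this back shows that every cycle satisfies

$$c\le c_*+bc_*^2\tau^2\big(V(p)+\tfrac1{12}\big)+O(\tau^3).\tag{14}$$

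*Step 3: a cycle attaining the bound.* Let $S^\circ\in(K_b,K_*)$ maximize $mg$. Write the period map in the variables $(w,S_2)$, with releases $c\tau p_k/A(p)$. It is smooth in $(w,S_2,c,\tau)$ and equals the identity at $\tau=0$. Its displacement divided by $n\tau$ therefore extends smoothly to $\tau=0$, with value

$$\big(a(S_2-m(S_1)),\ \ c+bS_2(K_2-S_1-S_2)\big).$$

For $S_1=S^\circ$, this vanishes at $(S_2,c)=(m(S^\circ),c_*)$. Its Jacobian determinant with respect to $(S_2,c)$ is $a\ne0$. For small $\tau$, the implicit function theorem gives a cycle with $S_1(0)=S^\circ$ and $c=c_*+O(\tau)$.

On this cycle $S_1=S^\circ+O(\tau^2)$, so $b\langle mg\rangle=c_*+O(\tau^4)$. By (13), it attains the bound (14) up to $O(\tau^3)$.

By Theorem 2, $\sigma_c(p)$ is the largest scale at which a cycle exists. Therefore

$$\frac{\sigma_c(p)A(p)}{\tau}=c_*\Big[1+bc_*\tau^2\big(V(p)+\tfrac1{12}\big)+O(\tau^3)\Big].$$

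For the pattern $(1)$, the left side is $u_c/\tau$ and $V=0$. Dividing the two expansions proves the assertion. $\square$
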